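# Density estimation for spatial linear processes: total variation bounds without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear process on $\mathbb Z^N$ is observed on an arbitrary finite set of sites. Its coefficients are absolutely summable, and its innovations have finite variance and finite Fisher information. For a bounded, compactly supported kernel with bandwidth $b$, the joint law of the kernel density estimators at finitely many points of positive density is shown to be within $O(b^{1/2})$, in total variation, of their law under independent sampling, whatever the number of sites. Under stronger summability, moment and smoothness conditions the error is $O(b)$, and this order is attained. A Berry–Esseen bound follows, as does asymptotic normality under the minimal bandwidth conditions. These results come from a relative entropy bound for all the observations that fall in a small but fixed window. The process need not be causal, invertible or mixing.

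*Keywords:* density estimation; interpolation; kernel; relative entropy; spatial process; total variation

## 1. Introduction

Measurements taken at neighbouring locations are seldom independent, yet inference on their marginal density often relies on formulas for independent data. We ask how large an error this causes for the spatial linear process

$$X_i=\sum_{s\in\mathbb Z^N}\psi_sZ_{i-s},\qquad i\in\mathbb Z^N,$$

with real coefficients $\psi_s$ and independent, identically distributed (i.i.d.) innovations $Z_l$.

The process is observed on a finite set $\Lambda$ of $n\ge1$ sites. Its marginal density $f$ is estimated by

$$f_n(x)=(nb)^{-1}\sum_{i\in\Lambda}K((x-X_i)/b),$$

where $0<b\le1$ and $0<\int K^2<\infty$. Let $f_n^*$ be the same estimator computed from i.i.d. variables $X_i^*$ with density $f$. We write $|s|$ for the maximum norm of a site, $\#T$ for cardinality and $|B|$ for Lebesgue measure. The total variation distance and the relative entropy between the laws of two random objects are denoted by $d_{TV}$ and $\mathrm{KL}$. Constants $C$ may change from line to line, but never depend on $\Lambda$, $b$ or the window $B$ introduced below.

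Hallin, Lu and Tran (2001) established joint asymptotic normality of $f_n(x_1),\dots,f_n(x_k)$ on rectangles. They assume a Lipschitz kernel, innovations with an integrable characteristic function, $|\psi_s|\le C|s|^{-a}$ with $a>\max\{N+3,2N+\frac12\}$, and $nb^{(2a-1+6N)/(2a-1-4N)}\to\infty$. For one-sided time series with a Lipschitz innovation density, Wu and Mielniczuk (2002) need only summable coefficients and the minimal conditions $b\to0$, $nb\to\infty$. El Machkouri (2014) reached the minimal bandwidth conditions on arbitrary regions when $\sum|s|^{5N/2}|\psi_s|<\infty$. He also gave Berry–Esseen rates $n^{-\theta}$ with $\theta<1/3$. Wang and Woodroofe (2014) treated causal fields with $a>3N/2$ and restricted bandwidths, and asked whether summability suffices when $N>1$.

Our aim is to strengthen the conclusion of these theorems. We compare the law of $f_n$ with that of $f_n^*$ in total variation, uniformly in $\Lambda$, with no relation imposed between $n$ and $b$. Asymptotic normality for summable coefficients and minimal bandwidths is a consequence. The price is finite Fisher information of the innovations, which is more than Hallin *et al.* (2001) require. We show by an example that our underlying approximation theorem is false under their condition.

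That localization weakens dependence is the "whitening by windowing" principle of Hart (1996). The closest quantitative result we know is due to Neumann (1998). He couples a weakly dependent time series with an i.i.d. sample so that an interval $I$ contains $O((n^{1/2}|I|+1)\log n)$ unmatched observations. A total variation bound gives a coupling in which, with high probability, there are none. Han and Niles-Weed (2024) obtain bounds free of $n$ for randomly permuted independent observations.

We regard the observed values as a point process on the line and use the order of the values in place of an order on $\mathbb Z^N$. Poisson approximation through stochastic intensities is classical; see Brown (1983) and Barbour and Brown (1992). We compute the intensity by a variant of the density formula of Malliavin calculus (Nualart 2006, Section 2.1). This requires perturbing the innovations so that one observation moves while all the others in the window stay exactly in place. Doing so for a non-invertible filter is the main difficulty.

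Section 2 states the assumptions and results. Section 3 constructs the perturbations, and Section 4 proves the theorems. The longer auxiliary proofs and the counterexamples are in the Appendix.

## 2. Assumptions and main results

***Assumption 1.*** *We have $0<\sum_s|\psi_s|<\infty$. The innovations have mean zero, finite variance and an absolutely continuous density $g$ with $\int_{g>0}(g')^2/g<\infty$.*

***Assumption 2.*** *In addition, $\sum_s|\psi_s|^{1/2}<\infty$, $\mathrm EZ_0^4<\infty$, $g'$ is absolutely continuous, and $\int_{g>0}\{(g')^4/g^3+(g'')^2/g\}<\infty$.*

Put $p=2$ under Assumption 1, and $p=4$ if Assumption 2 also holds. Assumption 1 makes $g$ bounded and $g'$ square integrable, and Assumption 2 makes $g''$ integrable. Thus $g$, and hence $f$, is bounded and Hölder continuous with exponent $p/4$.

For coefficients of order $|s|^{-a}$, the two summability conditions hold when $a>N$ and $a>2N$, respectively. Gaussian and logistic innovations satisfy both assumptions, and Laplace innovations satisfy the first. The transfer function $\hat\psi(t)=\sum_s\psi_se^{-\mathrm it\cdot s}$ may vanish on an open set. For $N=1$, such a process is determined by its remote past and is not strongly mixing.

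**Theorem 2.1.** *Suppose Assumption 1 holds. Let $x_1,\dots,x_k$ be distinct points, and set*

$$\mathbf T_n=(nb)^{1/2}\big(f_n(x_r)-\mathrm Ef_n(x_r)\big)_{r\le k},\qquad \mathbf C=\operatorname{diag}\Big(f(x_r)\int K^2\Big)_{r\le k}.$$

*(i) If $K$ is bounded with compact support and all $f(x_r)>0$, then, for every $\Lambda$ and $b$,*

$$d_{TV}\big((f_n(x_r))_{r\le k},\,(f_n^*(x_r))_{r\le k}\big)\le Cb^{p/4}.$$

*(ii) Under the conditions of (i), uniformly over convex Borel sets $E\subset\mathbb R^k$,*

$$|\mathrm P(\mathbf T_n\in E)-\mathcal N(\mathbf 0,\mathbf C)(E)|\le C\{(nb)^{-1/2}+b^{p/4}\}.$$

*(iii) For any square integrable $K$, with $f(x_r)=0$ allowed, $\mathbf T_n$ converges in law to $\mathcal N(\mathbf 0,\mathbf C)$ whenever $b\to0$ and $nb\to\infty$.*

Part (iii) answers the question of Wang and Woodroofe for innovations with finite Fisher information. Under Assumption 2, part (ii) gives the rate $n^{-1/3}$ at $b=n^{-1/3}$.

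Theorem 2.1 rests on a statement about the data themselves. For a Borel set $B$, let

$$\Xi_B=\{X_i:i\in\Lambda\}\cap B$$

be the set of observed values in $B$, without their site labels. There are almost surely no ties, because $X_i-X_j$ has a density for $i\ne j$. Define $\Xi_B^*$ likewise from the $X_i^*$, and let $\Pi_B$ be a Poisson process on $B$ with intensity $nf$.

**Theorem 2.2.** *Suppose Assumption 1 holds and $f(x_r)>0$ for $r\le k$. There is a bounded open set $J\supset\{x_1,\dots,x_k\}$ such that, for every $\Lambda$ and every Borel set $B\subset J$,*

$$\mathrm{KL}(\Xi_B\,\|\,\Pi_B)\le C|B|^{p/2},\qquad d_{TV}(\Xi_B,\Xi_B^*)\le C|B|^{p/4}.\tag{2.1}$$

*Moreover,*

$$\sup_\Lambda\mathrm{KL}(\Xi_J\,\|\,\Xi_J^*)<\infty.\tag{2.2}$$

*If $\hat\psi$ has no zero, $J$ can be any bounded open set on whose closure $f$ is positive.*

The bound (2.1) applies jointly to the estimators at all points and bandwidths whose windows lie in $B$. The number of points in $J$ may therefore grow, provided the total length of the windows tends to zero. The bound (2.2) concerns a window that does not shrink. It implies contiguity: events whose probability tends to zero for $\Xi_J^*$ have the same property for $\Xi_J$. Every rate of convergence in probability for a statistic of $\Xi_J^*$ thus carries over to the linear process.

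The next result describes the limits of these theorems. Except in (b), $N=1$ and $\Lambda=\{1,\dots,n\}$.

**Proposition 2.3.**

*(a) The order $b$ is attained. For $X_i=(Z_i+Z_{i-1})/\sqrt2$, standard Gaussian innovations and $K=\frac12 1_{[-1,1]}$, there is $c>0$ with $\liminf_nd_{TV}(f_n(0),f_n^*(0))\ge cb$ for all small $b$.*

*(b) The exponent $a=N$ is not admissible. For Gaussian innovations, $\psi_s=(1+|s|)^{-N}$ and any $B\subset(0,\infty)$ with $|B|>0$, we have $d_{TV}(\Xi_B,\Xi_B^*)\to1$ along growing cubes.*

*(c) An integrable characteristic function is not enough. There is a process with exponentially decaying coefficients, centred innovations with finite variance and integrable characteristic function, and $f(0)>0$, such that $\sup_nd_{TV}(\Xi_{[-b,b]},\Xi^*_{[-b,b]})=1$ for every $b>0$.*

*(d) In general $J$ cannot be large. There is a Gaussian process satisfying both assumptions such that $\sup_nd_{TV}(\Xi_B,\Xi_B^*)=1$ for every bounded $B$ with $\mathrm P(X_0\in B)>1/2$.*

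## 3. The interpolation technique

A sequence $(w_l)_{l\in\mathbb Z^N}$ has *type* $\tau$ if $w_l=\int e^{\mathrm it\cdot l}\mu(\mathrm dt)$ for a complex measure $\mu$ on $[-\tau,\tau]^N$. Types add under pointwise multiplication. A set is *$R$-separated* if its points are at mutual distance at least $R$.

Choose $t_0$ and $\eta\in(0,1)$ so that $\hat\psi$ has no zero in $t_0+[-\eta,\eta]^N$. Let $\zeta\ge0$ be a smooth function on the torus that vanishes exactly on this box. By Wiener's lemma, $\overline{\hat\psi}/(|\hat\psi|^2+\zeta)=\hat\gamma$ for a summable sequence $\gamma$. Since $\hat\psi\hat\gamma=1$ on the box, every $w$ of type $\eta$ satisfies

$$\psi*\gamma*\tilde w=\tilde w,\qquad\text{where }\tilde w_l=e^{\mathrm it_0\cdot l}w_l.\tag{3.1}$$

Adding $\operatorname{Re}(\gamma*\tilde w)$ to the innovations therefore adds $\operatorname{Re}\tilde w$ to the field. We need a $w$ that equals one at a given site and vanishes on a sparse random set.

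Given an integer $\rho\ge2$, the *cubes of generation* $u\ge0$ are the sets $\rho^u(z+[0,1)^N)\cap\mathbb Z^N$, $z\in\mathbb Z^N$. A *cluster of order $m$* is a nonempty subset $T$ of one cube of generation $m$ such that, for each $u\le m$, every cube of generation $u$ that meets $T$ contains at least $2^u$ points of $T$.

We count clusters through their coverings at all scales, in the spirit of Fröhlich and Spencer (1982). A cluster with $t$ points meets at most $\sum_{u\ge1}t2^{-u}=t$ cubes of generations $1,\dots,m$. It is determined by listing, from the top down, which children of these cubes it meets. Hence a cube of generation $m$ contains at most $2^{\rho^Nt}$ clusters of order $m$ and size $t$.

**Lemma 3.1.** *There are $\rho$ and $c_1\ge1$, depending only on $N$ and $\eta$, with the following property. If a finite set $T$ contains no cluster of order $m\ge1$ and $j\in T$, then some sequence $e$ of type $\eta$ satisfies $e_j=1$, $e=0$ on $T\setminus\{j\}$, and*

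$$\sum_l(1+|l-j|)^{5N+6}|e_l|\le E_m:=\exp(c_12^m).$$

The proof is in the Appendix. Put $\vartheta_l=(1+|l|)^{-N-1}$.

**Lemma 3.2.** *There is $q\in(0,1)$, and for each finite $S\subset\mathbb Z^N$ there are a sequence $w(S)$ of type $\eta$ and a number $M(S)\ge1$, nondecreasing in $S$, such that:*

*(a) $w_0(S)=1$, and $w_j(S)=0$ for $j\in S\setminus\{0\}$;*

*(b) $|w_l(S)|\le M(S)\vartheta_l$ and $|w_l(S)-w_l(S\setminus\{j\})|\le M(S)\vartheta_l\vartheta_j^2$;*

*(c) if a measure $\nu$ on finite sets satisfies $\nu\{S:S\supset T\}\le\alpha q^{\#T}$ for every finite $T$, then $\int M^4\,\mathrm d\nu\le C\alpha$.*

**Proof.** Let $r_m=E_m^8$ and $T_m=\{j\in S\cup\{0\}:|j|\le r_m\}$. Call $m\ge1$ *good* if $T_m$ contains no cluster of order $m$, and *bad* otherwise. Let $m(S)\ge1$ be the least index from which all indices are good. It is finite and nondecreasing in $S$.

Set $w^m=0$ if $m=0$ or $m$ is bad. For good $m$, set

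$$w^m=w^{m-1}+\sum_{j\in T_m}\big(1\{j=0\}-w_j^{m-1}\big)e^{j,m},$$

where $e^{j,m}$ is chosen by Lemma 3.1 as a function of $(j,m,T_m)$. For good $m$, $w^m_j=1\{j=0\}$ on $T_m$. The sequence $(w^m)$ is eventually constant, and its limit $w(S)$ satisfies (a).

Write $[w]_d=\sum_l(1+|l|)^d|w_l|$. For $d\le5N+6$ we have $[e^{j,m}]_d\le(1+|j|)^dE_m$. Since $E_m=E_{m-1}^2$, induction gives

$$1+[w^m]_{5N+6}\le(1+E_m)\big(1+[w^{m-1}]_{5N+6}\big)\le E_m^4.$$

In particular $[w^m-w^{m-1}]_{N+1}\le2E_m^4\le r_m/E_m$ for all $m\ge1$. If $m>m(S)$, only sites with $|j|>r_{m-1}$ contribute to the recursion, so

$$[w^m-w^{m-1}]_{N+1}\le E_m\,r_{m-1}^{-4N-5}E_{m-1}^4=E_m^{-1}r_m^{-2N-2}.$$

Consequently, for every $m\ge1$,

$$[w^m-w^{m-1}]_{N+1}\le E_m^{-1}r_m^{-2N-2}\,r_{m(S)}^{2N+3}.$$

Deleting $j$ from $S$ leaves $w^m$ unchanged when $r_m<|j|$. Summation over $m$ now gives (b) with $M(S)=(2r_{m(S)})^{2N+3}$.

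Finally, the count of clusters gives

$$\nu\{m\text{ is bad}\}\le\alpha(3r_m)^N\sum_{t\ge2^m}2^{\rho^Nt}q^{t-1},$$

while $M^4\le C+C\sum_{m\ge1}r_{m+1}^{8N+12}1\{m\text{ is bad}\}$. Since $\log r_m$ is proportional to $2^m$, (c) holds for small $q$. □

For $\varepsilon>0$, let $J$ and $J'$ be the open $\varepsilon$- and $2\varepsilon$-neighbourhoods of $\{x_1,\dots,x_k\}$. For $y\in\mathbb R^\Lambda$ put $S(y)=\{j\in\Lambda:y_j\in J'\}$, and write $X=(X_j)_{j\in\Lambda}$. The symbols $\mathrm P_F$ and $\mathrm E_F$ refer to the field in which the innovations indexed by $F$ are replaced by arbitrary constants.

**Lemma 3.3.** *There is an integer $L$ such that, for each sufficiently small $\varepsilon$, the following bounds hold uniformly over finite $T$, sets $F$ with $\#F\le5$, and the frozen values. First, $\mathrm P_F(T\subset S(X))\le Cq^{\#T}$. Second, if $\psi$ has at least six nonzero terms, $U$ is $L$-separated with $\#U\le4$, and the $I_j$ are intervals, then*

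$$\mathrm P_F\big(T\subset S(X),\ X_j\in I_j\text{ for }j\in U\big)\le Cq^{\#T}\prod_{j\in U}|I_j|.$$

**Proof.** Let $\Sigma$ consist of six sites in the support of $\psi$, or of the whole support if it is smaller. Put $c=\min_\Sigma|\psi_s|$ and $d=\max_\Sigma|s|$. Choose $L>2d$ with $\sum_{|s|\ge L-d}|\psi_s|\le c/2$.

Let $V$ be finite and $L$-separated. For each $j\in V$, select $s_j\in\Sigma$ with $j-s_j\notin F$. This is always possible if $\#\Sigma=6$, and otherwise it is possible after deleting at most five points of $V$. The sites $j-s_j$ are distinct. Each column of the matrix $(\psi_{j'-j+s_j})_{j',j\in V}$ has a diagonal entry of modulus at least $c$ and off-diagonal absolute sum at most $c/2$. By Gershgorin's theorem, the determinant has modulus at least $(c/2)^{\#V}$. Conditioning on the other innovations shows that $(X_j)_{j\in V}$ has a density bounded by $c_0^{\#V}$, where $c_0=2\|g\|_\infty/c$.

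A greedy selection gives at least $(2L)^{-N}\#T-4$ points of $T\setminus U$ which form an $L$-separated set together with $U$. For the first bound take $U=\emptyset$. Both bounds follow once $c_0|J'|\le q^{(2L)^N}$. □

Fix such an $\varepsilon$, small enough that $f>0$ on the closure of $J$. Take $\chi\in C_c^\infty(J')$ with $0\le\chi\le1$ and $\chi=1$ on $J$. Let $\mathcal S_y$ be a random subset of $\Lambda$ which contains each $j$ independently with probability $\chi(y_j)$. For $i\in\Lambda$, define the deterministic functions

$$A^i_l(y)=\mathrm E\operatorname{Re}\tilde w_{l-i}(\mathcal S_y-i),\qquad V^i_l(y)=\mathrm E\operatorname{Re}\big(\gamma*\tilde w(\mathcal S_y-i)\big)_{l-i},$$

and put $M_i(y)=M(S(y)-i)$. An omitted argument is understood to be $X$. By (3.1) and Lemma 3.2(a),

$$\psi*V^i=A^i,\qquad A^i_i=1,\qquad A^i_j(y)=0\quad\text{if }j\in\Lambda\setminus\{i\}\text{ and }y_j\in J.\tag{3.2}$$

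Let $\theta$ be an even summable sequence that dominates $\vartheta$, $|\psi|$ and $|\gamma|*\vartheta$. Write $\partial_j=\partial/\partial y_j$. If $G_l$ is either $A^i_l$ or $V^i_l$, then

$$|G_l|\le M_i\theta_{l-i},\quad|\partial_jG_l|\le CM_i\theta_{l-i}\theta_{j-i},\quad|\partial_j\partial_{j'}G_l|\le CM_i\theta_{l-i}\theta_{j-i}\theta_{j'-i}.\tag{3.3}$$

Indeed, $G_l$ is affine in each $\chi(y_j)$. Its derivatives are therefore bounded multiples of averages of first and second differences over subsets of $S(y)$. Lemma 3.2(b) bounds the first differences, and bounds a second difference of $w_l$ at sites $j,j'$ by $2M\vartheta_l\min(\vartheta_j^2,\vartheta_{j'}^2)\le2M\vartheta_l\vartheta_j\vartheta_{j'}$.

Under the respective conditions of Lemma 3.3, Lemma 3.2(c) gives

$$\mathrm E_FM_i^4\le C,\qquad\mathrm E_F\big[M_i^41\{X_j\in I_j\text{ for }j\in U\}\big]\le C\prod_{j\in U}|I_j|.\tag{3.4}$$

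If $\hat\psi$ has no zero, we may instead take $\hat\gamma=1/\hat\psi$, $V_l^i=\gamma_{l-i}$, $A_l^i=1\{l=i\}$ and $M_i=1$. Then (3.2)–(3.4) hold for every $J$. These are the only properties of the construction used below.

## 4. Proofs of Theorems 2.1 and 2.2

We begin with a series of lemmas. Write $B_x=B\cap(-\infty,x)$, and $\|\cdot\|_r$ for the $L^r$ norm.

**Lemma 4.1.** *Let $\Xi$ be a simple point process on $B\subset J$ with at most $n$ points. Let $(W_x)$ be jointly measurable with $\int_B\mathrm EW_x^2\,\mathrm dx<\infty$. Suppose that, for all bounded measurable $G$,*

$$\mathrm E\sum_{x\in\Xi}G(x,\Xi\cap B_x)=\int_B\mathrm E[G(x,\Xi\cap B_x)W_x]\,\mathrm dx.\tag{4.1}$$

*Then*

$$\mathrm{KL}(\Xi\,\|\,\Pi_B)\le\int_B\frac{\|\mathrm E[W_x\mid\Xi\cap B_x]-nf(x)\|_2^2}{nf(x)}\,\mathrm dx.$$

**Proof.** Identity (4.1) says that a predictable version of $\lambda_x=\mathrm E[W_x\mid\Xi\cap B_x]$ is the stochastic intensity of $\Xi$ in its own filtration. Put $\mu=nf$. The likelihood formula for point processes (Jacod 1975; Daley and Vere-Jones 2003, Section 7.2) states that the law of $\Xi$ has log-density

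$$\sum_{x\in\Xi}\log(\lambda_x/\mu(x))-\int_B(\lambda_x-\mu(x))\,\mathrm dx$$

with respect to that of $\Pi_B$. Its expectation is $\mathrm E\int_B\{\lambda\log(\lambda/\mu)-\lambda+\mu\}$. Now use $t\log t-t+1\le(t-1)^2$. □

Let $\ell=-g'/g$ on $\{g>0\}$, and define

$$D_i=\sum_lV^i_l\frac{\partial}{\partial Z_l},\qquad\xi_i=\sum_lV^i_l\,\ell(Z_l)-\sum_{j\in\Lambda}\partial_jA^i_j.$$

On functions of $X$, $D_i$ acts as $\sum_{j\in\Lambda}A^i_j\partial_j$. Suppose $\Phi$ is bounded and locally absolutely continuous in each $Z_l$, with $\sup_l\mathrm E|\partial\Phi/\partial Z_l|<\infty$. Integrating $\Phi V_l^i$ by parts in $Z_l$ and summing over $l$ gives

$$\mathrm ED_i\Phi=\mathrm E[\Phi\xi_i].\tag{4.2}$$

The sums converge absolutely by (3.3), because $M_i\le M(\Lambda-i)$. Set

$$W_x=\sum_{i\in\Lambda}1\{X_i>x\}\xi_i,\qquad W_x^-=-\sum_{i\in\Lambda}1\{X_i<x\}\xi_i.$$

**Lemma 4.2.** *For every Borel set $B\subset J$, (4.1) holds for $\Xi_B$ and this $W_x$. Also $\mathrm EW_x=\mathrm EW_x^-=nf(x)$.*

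**Proof.** Fix $i$ and $h\in C_c^\infty(\mathbb R)$. Let $H=\prod_{j\in\Lambda\setminus\{i\}}h_j(X_j)$, where each $h_j$ is either $1$ or an element of $C_c^\infty(J)$. By (3.2), $D_iH=0$ and $D_iX_i=1$. Applying (4.2) to $\Phi=H\int_{-\infty}^{X_i}h$ gives

$$\mathrm E[h(X_i)H]=\int h(x)\,\mathrm E[H1\{X_i>x\}\xi_i]\,\mathrm dx.$$

By the monotone class theorem, $h(x)H$ may be replaced by $1_B(x)G(x,\{X_j:j\in\Lambda\setminus\{i\}\}\cap B_x)$. The set in this expression equals $\Xi_{B_x}$ whenever $X_i\ge x$. Summing over $i$ proves (4.1).

The choice $H=1$ and continuity in $x$ give $\mathrm EW_x=nf(x)$. Finally, $W_x-W_x^-=\sum_i\xi_i$ almost surely, and this sum has mean zero by (4.2). □

**Lemma 4.3.** *Uniformly in $x$, $\|W_x-nf(x)\|_p+\|W_x^--nf(x)\|_p\le Cn^{1/2}$.*

The proof is in the Appendix. These three lemmas suffice when $p=2$. The sharp order requires showing that $\Xi_{B_x}$ carries little information about $W_x$.

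**Lemma 4.4.** *Under Assumption 2, $\|\mathrm E[W_x\mid\Xi_{B_x}]-nf(x)\|_2^2\le Cn|B|$ for $x\in B\subset J$.*

**Proof.** Let $Y=n^{-1/2}(W_x-nf(x))$ and $\sigma^2=1+\mathrm EY^2\le C$. For $R=Y\pm1$, define the probability measure $\mathrm dQ_\pm=\sigma^{-2}R^2\,\mathrm d\mathrm P$. We shall apply Lemma 4.1 under $Q_\pm$, running through $B_x$ from right to left.

With $\ell'=\ell^2-g''/g$, put

$$D_i\xi_j=\sum_lV_l^iV_l^j\ell'(Z_l)+\sum_{m\in\Lambda}A^i_m\Big(\sum_l\partial_mV_l^j\,\ell(Z_l)-\sum_{l\in\Lambda}\partial_m\partial_lA^j_l\Big).$$

Conditioning on $Z_l$ and using (3.4) gives $\|M_iM_j\varphi(Z_l)\|_2\le C\|\varphi(Z_0)\|_2$ for any function $\varphi$. Hence (3.3) yields $\|D_i\xi_j\|_2\le C(\theta*\theta)_{i-j}$. It follows that

$$\Theta_y=n^{-1/2}\sum_{i,j\in\Lambda}1\{X_i<y\}1\{X_j>x\}D_i\xi_j\quad\text{satisfies}\quad\|\Theta_y\|_2\le Cn^{1/2}.$$

We claim that, for bounded measurable $G$,

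$$\mathrm E\Big[R^2\sum_{y\in\Xi_{B_x}}G(y,\Xi_{B\cap(y,x)})\Big]=\int_{B_x}\mathrm E\big[G(y,\Xi_{B\cap(y,x)})(R^2W_y^-+2R\Theta_y)\big]\,\mathrm dy.\tag{4.3}$$

To prove this, take $\delta>0$ with $[x,x+\delta]\subset J$. Let $\phi_\delta$ be smooth and nondecreasing, equal to $0$ up to $x$ and to $1$ from $x+\delta$ on. Define $R_\delta$ by replacing $1\{X_j>x\}$ with $\phi_\delta(X_j)$, and $\ell$ with the bounded function $\ell_\delta=-g'/(g+\delta)$, in the definition of $R$.

Take $i$ and $H$ as in Lemma 4.2, $h\in C_c^\infty(-\infty,x)$, and $\Phi=-H\int_{X_i}^\infty h$. Then $\Phi D_i\phi_\delta(X_j)=0$ for every $j\in\Lambda$. For $j\ne i$ this follows from (3.2), and for $j=i$ it holds because $\Phi=0$ when $X_i\ge x$. By dominated convergence, $\ell_\delta(Z_0)\to\ell(Z_0)$ in $L^4$ and $\ell_\delta'(Z_0)\to\ell'(Z_0)$ in $L^2$. Applying (4.2) to $\Phi R_\delta^2$ and letting $\delta\to0$ therefore gives

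$$\mathrm E[R^2h(X_i)H]=\mathrm E\Big[\Phi\Big(R^2\xi_i-2Rn^{-1/2}\sum_{j\in\Lambda}1\{X_j>x\}D_i\xi_j\Big)\Big].$$

The monotone class argument of Lemma 4.2 and summation over $i$ give (4.3).

Thus the mirror image of (4.1) holds under $Q_\pm$ with $W_y^-+2\Theta_y/R$ in place of $W_y$. By Lemma 4.3 with $p=4$,

$$\mathrm E_{Q_\pm}\big(W_y^-+2\Theta_y/R-nf(y)\big)^2\le\mathrm E\big(R(W_y^--nf(y))+2\Theta_y\big)^2\le Cn.$$

By Lemma 4.1 and Jensen's inequality, the law of $\Xi_{B_x}$ under $Q_\pm$ has relative entropy at most $C|B|$ with respect to that of $\Pi_{B_x}$. The same is true under $\mathrm P$, by Lemmas 4.1–4.3. Squared Hellinger distance is at most relative entropy, so the triangle inequality gives

$$\mathrm E\Delta^2\le C|B|,\qquad\text{where }\Delta=\max_\pm|L_\pm^{1/2}-1|,\quad L_\pm=\sigma^{-2}\mathrm E[(Y\pm1)^2\mid\Xi_{B_x}].$$

Let $\bar Y=\mathrm E[Y\mid\Xi_{B_x}]$. If $\Delta\le1$, then $|\bar Y|=\sigma^2|L_+-L_-|/4\le2\sigma^2\Delta$. If $\Delta>1$, then $\bar Y^2\le\sigma^2(L_++L_-)/2\le4\sigma^2\Delta^2$. Hence $\mathrm E\bar Y^2\le C|B|$. □

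**Lemma 4.5.** *There is a summable sequence $(c_j)$ such that $|\operatorname{cov}(h(X_0),h(X_j))|\le c_j\int h^2$ for all $h\in L^2(\mathbb R)$.*

This lemma is also proved in the Appendix.

**Proof of Theorem 2.2.** Recall that $\inf_Jf>0$. The entropy bound in (2.1) follows from Lemmas 4.1–4.3 when $p=2$, and from Lemmas 4.1–4.4 when $p=4$.

Put $\pi=\mathrm P(X_0\in B)\le C|B|$. Given their numbers of points, $\Xi_B^*$ and $\Pi_B$ have the same law. These numbers are binomial and Poisson with mean $n\pi$, and their total variation distance is at most $\pi$ (Barbour and Hall 1984). Pinsker's inequality completes the proof of (2.1).

Now take $B=J$. Then $\pi<1$, since the closure of $J$ is a compact subset of the open set $\{f>0\}$. At $m=nu\le n$, the logarithm of the ratio of the Poisson probability to the binomial probability is

$$-n\pi-\sum_{j=0}^{m-1}\log(1-j/n)-(n-m)\log(1-\pi).$$

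Comparing the sum with an integral bounds this by

$$n\Big\{u-\pi+(1-u)\log\frac{1-u}{1-\pi}\Big\}\le\frac{n(u-\pi)^2}{1-\pi}.$$

Hence $\mathrm{KL}(\Xi_J\|\Xi_J^*)\le\mathrm{KL}(\Xi_J\|\Pi_J)+\operatorname{var}(\#\Xi_J)/\{n(1-\pi)\}$. This is bounded by (2.1) and Lemma 4.5. □

**Proof of Theorem 2.1.** In (i) and (ii) we may assume that $b$ is small. The estimators are then functions of $\Xi_B$, where $B=\bigcup_r(x_r-b\operatorname{supp}K)\subset J$ and $|B|\le Cb$. This gives (i).

The analogue of $\mathbf T_n$ for $f_n^*$ is $n^{-1/2}$ times a sum of centred i.i.d. vectors. These have third absolute moment $O(b^{-1/2})$ and, by Hölder continuity of $f$, covariance matrix $\mathbf C+O(b^{p/4})$. The Berry–Esseen theorem for convex sets (Bentkus 2003) bounds the error of normal approximation by $C_kn^{-1/2}$ times the standardized third moment. Replacing the covariance matrix by $\mathbf C$ costs $O(b^{p/4})$. Since $\mathrm Ef_n=\mathrm Ef_n^*$, (ii) follows from (i).

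For (iii), suppose first that $f(x_r)=0$, and put $h=b^{-1/2}K((x_r-\cdot)/b)$. Then $\mathrm Eh(X_0)^2\to0$ while $\int h^2$ is constant. By Lemma 4.5 and dominated convergence, the $r$th coordinate of $\mathbf T_n$ tends to zero in $L^2$. For the other coordinates, approximate $K$ in $L^2$ by a bounded, compactly supported $K_1$. By Lemma 4.5, this changes $\mathbf T_n$ by at most $C\|K-K_1\|_2$ in $L^2$. Apply (ii) to $K_1$, and then let $K_1\to K$. □

## Appendix

***Proof of Lemma 3.1.*** Let $T^{(u)}$ be the union of the clusters of order $u$ contained in $T$. Then $T=T^{(0)}\supset\dots\supset T^{(m)}=\emptyset$. If a cube of generation $u$ contains at least $2^u$ points of $T^{(u-1)}$, these points form a cluster of order $u$. So $T^{(u-1)}\setminus T^{(u)}$ has fewer than $2^u$ points in each such cube. Sort its points by their rank within their cube and by the parities of the coordinates of that cube. This splits it into at most $2^{N+u}$ sets, each $\rho^u$-separated. In all, $T$ is split into at most $m_0=2^{N+m+1}$ separated sets. Translate these sets so that $j=0$.

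Let $\kappa$ be the Fourier transform of a smooth probability density supported in $[-1,1]^N$. Then $|\kappa|\le\kappa(0)=1$ and $\kappa$ decays rapidly. Hence there is $c=c(N)$ such that, for every $R$-separated set $U$ and every $l$,

$$\sum_{z\in U:\,|z-l|\ge R/2}|\kappa(c(l-z)/R)|\le\tfrac14.$$

From each $R$-separated piece, remove the point at distance less than $R/2$ from the origin, if there is one, and call the remainder $U$. By diagonal dominance, there are $|a_z|\le4/3$ such that

$$l\mapsto1-\sum_{z\in U}a_z\kappa(c(l-z)/R)$$

vanishes on $U$. This sequence has type $c/R$. Its modulus is at most $8/3$ everywhere and at least $2/3$ at the origin. Normalize these sequences to equal one at the origin and multiply them. The product is bounded by $4^{m_0}$, and its type is at most $\sum_{u\ge1}c2^{N+u}\rho^{-u}\le\eta/3$ if $\rho$ is large.

At most $m_0$ points were removed. Put $\tau=\eta/(3m_0)$. For each direction $d\le N$, and each distinct nonzero value $a$ of the $d$th coordinate of a removed point, form the factor

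$$\frac{e^{\mathrm i\tau_al_d}-e^{\mathrm i\tau_aa}}{1-e^{\mathrm i\tau_aa}},\qquad\tau_a=\min(\tau,\pi/|a|).$$

It equals one at the origin, vanishes when $l_d=a$, and has modulus at most $\max\{1,\pi/(\tau|a|)\}$. Since $\prod_{a\in\mathbb Z\setminus\{0\}}\max(1,y/|a|)\le e^{2y}$, the product of these factors is bounded by $\exp(6\pi Nm_0/\eta)$. It has type $\eta/3$ and vanishes at every removed point other than the origin.

Multiplying the two products and $\kappa(\eta l/3)$ gives the required sequence. □

***Proof of Lemma 4.3.*** We treat $W_x$; the proof for $W_x^-$ is the same. By (3.3), $W_x$ is a linear combination, with uniformly summable coefficients, of variables

$$Y=\sum_{i\in\Lambda}1\{X_i>x\}G_i(X)h(Z_{i+s}),$$

where $s\in\mathbb Z^N$, $h\in\{1,\ell\}$, $|G_i|\le M_i$ and $|\partial_jG_i|\le M_i\theta_{j-i}$. It suffices to prove $\|Y-\mathrm EY\|_p^2\le Cn$ uniformly in $s$.

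Let $Y^{(m)}$ be obtained by replacing $Z_m$ with an independent copy $Z_m'$. Enumerate the innovations and apply the inequalities of Burkholder and Minkowski to the Doob martingale of $Y$. This gives

$$\|Y-\mathrm EY\|_p^2\le C\sum_{m\in\mathbb Z^N}\|Y-Y^{(m)}\|_p^2.\tag{A.1}$$

Fix $m$ and put $\Delta=|Z_m-Z_m'|$. Let $X^t$ be the field in which $Z_m$ is replaced by $(1-t)Z_m+tZ_m'$. We split $Y-Y^{(m)}$ into three parts.

*The summand $i=m-s$.* By (3.4), applied conditionally on $Z_m$, its norm is at most $C1\{m-s\in\Lambda\}$. These terms contribute at most $Cn$ to (A.1). In the other two parts $i+s\ne m$, so the variables $Z_{i+s}$ are independent of $\Delta$.

*The changes in $G_i$.* Their total is at most

$$\sum_{i\in\Lambda\setminus\{m-s\}}|h(Z_{i+s})|\,\Delta\,(\theta*\theta)_{i-m}\int_0^1M_i(X^t)\,\mathrm dt.$$

In each summand, condition on $Z_m$, $Z_m'$ and $Z_{i+s}$, and use (3.4). The norm of the sum is at most $C\sum_{i\in\Lambda}(\theta*\theta)_{i-m}$. These terms also contribute at most $Cn$.

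*The changes in the indicators.* Their total is at most

$$\Gamma_m=\sum_{i\in\Lambda\setminus\{m-s\}}|h(Z_{i+s})|\,M_i\,1\{|X_i-x|\le|\psi_{i-m}|\Delta\}.$$

Put $a_m=\sum_{i\in\Lambda}|\psi_{i-m}|\le C$. We claim that $\mathrm E\Gamma_m^p\le Ca_m$. If $\psi$ has at most five nonzero terms, this follows from $\|\Gamma_m\|_p\le C\#\{i\in\Lambda:\psi_{i-m}\ne0\}\le Ca_m$.

Otherwise, split the sum among the cosets of $L\mathbb Z^N$ and expand the $p$th power of each part. Consider a term whose distinct indices form the set $U$, which is $L$-separated. The product of the factors $M_i$ in this term is at most $\sum_{i\in U}M_i^4$. Condition on $Z_m'$ and on the at most five innovations $Z_m$ and $Z_{i+s}$, $i\in U$. The second bound in (3.4) and Hölder's inequality show that the term has expectation at most

$$C\|h(Z_0)\|_p^p\,\mathrm E\Delta^{\#U}\prod_{i\in U}|\psi_{i-m}|.$$

Summing gives $\mathrm E\Gamma_m^p\le C(a_m+\dots+a_m^p)\le Ca_m$, as claimed. The contribution to (A.1) is therefore at most

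$$C\sum_ma_m^{2/p}\le Cn\sum_l|\psi_l|^{2/p}\le Cn.\qquad□$$

***Proof of Lemma 4.5.*** After a shift and a rescaling, $\psi_0=1$. Put $a=\psi_{-j}$, $a'=\psi_j$ and $c=1-aa'$. For the finitely many $j$ with $j=0$ or $|aa'|>1/2$, take $c_j=\|f\|_\infty$. For the others, write

$$X_0=U+R_0,\quad X_j=V+R_j,\qquad U=Z_0+aZ_j,\quad V=cZ_j+a'U,$$

where $(R_0,R_j)$ is independent of $(Z_0,Z_j)$.

Finite Fisher information gives $\|\sqrt{g(\cdot-t)}-\sqrt g\|_2\le C|t|$. So $(U,Z_j)$ is within Hellinger distance $C|a|$ of $(Z_0,Z_j)$, and hence $(U,V)$ is within $C|a|$ of $(Z_0,cZ_j+a'Z_0)$. The latter pair is within $C|a'|$ of $(Z_0,cZ_j)$. All the joint and marginal densities involved are uniformly bounded, so their $L^2$ distances obey the same bounds. Replacing $(U,V)$ by $(Z_0,cZ_j)$ thus changes the covariance by at most $C(|a|+|a'|)\int h^2$.

The new covariance is $\operatorname{cov}(h_0(R_0),h_1(R_j))$, where $h_0(r)=\mathrm Eh(Z_0+r)$ and $h_1(r)=\mathrm Eh(cZ_j+r)$. Both functions have Lipschitz constant at most $C\|g'\|_2\|h\|_2$. Expanding both variables in martingale differences along an enumeration of the innovations bounds this covariance by $C\sum_l|\psi_{-l}\psi_{j-l}|\int h^2$. Both bounds are summable in $j$. □

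***Proof of Proposition 2.3.*** We use the lower semicontinuity of $d_{TV}$ under weak convergence.

(a) Let $B=[-b,b]$ and $\pi=\mathrm P(X_0\in B)$. As $b\to0$, $\mathrm P(X_0,X_1\in B)=(2/\sqrt3+o(1))\pi^2$. After centring and division by $n^{1/2}$, the counts $\#\Xi_B^*$ and $\#\Xi_B$ have normal limits with variances

$$\pi(1-\pi)\qquad\text{and}\qquad\pi(1-\pi)+2(2/\sqrt3-1+o(1))\pi^2.$$

The ratio of these variances differs from one by an amount of exact order $b$, which proves (a).

(b) Write $1_B(X_i)-\mathrm P(X_0\in B)=cX_i+R_i$, where $c>0$ and $R_i$ has Hermite rank at least two. The covariance function $\psi*\psi$ is square summable by Young's inequality, since $\sum\psi_s^{4/3}<\infty$. Hence $\operatorname{var}(\sum R_i)=O(n)$. The covariance function is also positive and not summable, so $\sum X_i$ is Gaussian with variance of larger order than $n$. Thus $n^{-1/2}|\#\Xi_B-\mathrm E\#\Xi_B|\to\infty$ in probability, whereas the same quantity is tight for $\Xi_B^*$.

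(c) Consider the pairs $(\psi,g)$ in which $\psi_0=1$, $g$ is an even probability density with Fourier transform $\hat g$, and the norm

$$\sum_se^{|s|}|\psi_s|+\int(1+z^2)|g(z)|\,\mathrm dz+\int|\hat g|$$

is finite. They form a complete metric space, on which the finite-dimensional laws of the process are weakly continuous. Let $O_{b,\delta}$ be the set of pairs for which

$$d_{TV}\Big(\sum_{i\le n}h(X_i),\sum_{i\le n}h(X_i^*)\Big)>1-\delta$$

for some $n$ and some continuous $h$ supported in $[-b,b]$. This set is open. We show that it is dense.

It suffices to approximate a pair in which $\psi$ has finite support $\Sigma$ and $g>0$. Replace $g$ by the density proportional to $g(z)\{1+a\sum_u\cos(tuz)\}$, where $u$ runs over the distinct values of $|\psi_s|$, $s\in\Sigma$. Add $m$ new coefficients, at fixed sites, each equal to $1/(t\sqrt m)$. This perturbation is small if $a>0$ is small and $t$ is large, given $m$. Now $X_0=Y+G/t$, where $Y$ involves the old coefficients and $G$ is $m^{-1/2}$ times a sum of $m$ other innovations.

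Take $h(y)=\beta(y)\sin(ty)$, where $0\le\beta\le1$ is continuous, nonzero and supported in $[-b,b]$. Put $v=\lim_nn^{-1}\operatorname{var}\sum_{i\le n}h(X_i)$. The Cauchy–Schwarz inequality, applied to the covariance with $\sum_{i\le n}Z_i$, gives

$$(v\operatorname{var}Z_0)^{1/2}\ge\Big|\sum_s\mathrm E[h(X_0)Z_{-s}]\Big|\ge\sqrt m\,|\mathrm E[h(X_0)G]|-\#\Sigma\;\mathrm E|Z_0|.$$

By the Riemann–Lebesgue lemma, as $t\to\infty$,

$$\mathrm E[h(X_0)G]\to(a/2)^{\#\Sigma}\,\mathrm E_g\beta(Y)\,\mathrm E_g[G\sin G],$$

where $\mathrm E_g$ refers to the unperturbed density. Here $\mathrm E_g\beta(Y)>0$, and the last factor has a positive limit as $m\to\infty$. So $v$ can be made arbitrarily large, while $\operatorname{var}h(X_0)\le1$. By the central limit theorem for finitely dependent sequences, the perturbed pair then lies in $O_{b,\delta}$.

By Baire's theorem, $\bigcap_{r\ge1}O_{1/r,1/r}$ is dense. Any member sufficiently close to Gaussian white noise has $f(0)>0$ and proves (c).

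(d) Take Gaussian innovations, and let $\hat\psi$ be smooth, real, even, nonzero and supported in $[-\tau,\tau]$, with $4e\tau=e^{-2}$. Let $n=4m$. Apply Taylor's formula to $e^{\mathrm itj}$ in the spectral representation of $X_j$. For $1\le j\le n$, it shows that $X_j$ differs from a random polynomial in $j$ of degree less than $m$ by at most $C(\tau n)^m/m!\le Ce^{-2m}$ in $L^2$.

With probability tending to one, all these errors are below $e^{-m}$ and, by Lemma 4.5, $\#\Xi_B\ge2m$. Some ordered $2m$-tuple of distinct points of $\Xi_B$ then lies within $e^{-m}$, coordinatewise, of one of at most $2^n$ fixed $m$-dimensional subspaces of $\mathbb R^{2m}$. Each such neighbourhood meets $B^{2m}$ in volume at most $(C_Bm)^me^{-m^2}$, where $C_B$ depends only on $B$. For $\Xi_B^*$, the same event therefore has probability at most

$$2^n(n\|f\|_\infty)^{2m}(C_Bm)^me^{-m^2}\to0.\qquad□$$

## References

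Barbour, A.D. and Brown, T.C. (1992) The Stein–Chen method, point processes and compensators. *Ann. Probab.*, **20**, 1504–1527.

Barbour, A.D. and Hall, P. (1984) On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, **95**, 473–480.

Bentkus, V. (2003) On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference*, **113**, 385–402.

Brown, T.C. (1983) Some Poisson approximations using compensators. *Ann. Probab.*, **11**, 726–744.

Daley, D.J. and Vere-Jones, D. (2003) *An Introduction to the Theory of Point Processes*, Vol. I, 2nd edn. New York: Springer.

El Machkouri, M. (2014) Kernel density estimation for stationary random fields. *ALEA Lat. Am. J. Probab. Math. Stat.*, **11**, 259–279.

Fröhlich, J. and Spencer, T. (1982) The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. *Comm. Math. Phys.*, **84**, 87–101.

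Hallin, M., Lu, Z. and Tran, L.T. (2001) Density estimation for spatial linear processes. *Bernoulli*, **7**, 657–668.

Han, Y. and Niles-Weed, J. (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.

Hart, J.D. (1996) Some automated methods of smoothing time-dependent data. *J. Nonparametr. Statist.*, **6**, 115–142.

Jacod, J. (1975) Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrscheinlichkeitstheorie Verw. Geb.*, **31**, 235–253.

Neumann, M.H. (1998) Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.*, **26**, 2014–2048.

Nualart, D. (2006) *The Malliavin Calculus and Related Topics*, 2nd edn. Berlin: Springer.

Wang, Y. and Woodroofe, M. (2014) On the asymptotic normality of kernel density estimators for causal linear random fields. *J. Multivariate Anal.*, **123**, 201–213. arXiv:1201.0238.

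Wu, W.B. and Mielniczuk, J. (2002) Kernel density estimation for linear processes. *Ann. Statist.*, **30**, 1441–1459.
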